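# Minimax Rates for Functional Additive Models With r-Wise Independent Scores

Claude

*Autonomous unpublished manuscript*

In a functional additive model with independent principal component scores, each component can be fitted by smoothing the response against one estimated score. We determine the attainable accuracy when only every set of $r$ scores is independent. We consider $n$ independent, fully observed curves with scalar responses, and one fixed component of Hölder smoothness $s$. The eigenvalue gaps up to that component are at least $\gamma\in[n^{-1/2+\epsilon},1]$, and moment and density conditions are imposed. Later gaps and the smoothness of the other components are unrestricted. With $\theta=1/(\gamma\sqrt n)$, the minimax rate in probability for $L^2$ loss on a compact interval is, for each $r\ge2$,

$$n^{-s/(2s+1)}+\theta+\theta^{s(2r-3)/(s+2r-3)}.$$

Marginal smoothing attains this expression with $r-1$ in place of $2r-3$, which is sharp for that method. A response-guided correction of the eigenfunction attains the minimax rate. For $s=2$ and fixed gaps, uncorrelatedness alone permits no uniformly consistent estimator, pairwise independence gives $n^{-1/3}$, and three-wise independence gives $n^{-2/5}$. In particular, the division of the score error by the bandwidth in the bound of Müller and Yao (2008) cannot be avoided under pairwise independence.

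KEY WORDS: Additive model; Functional principal component; Generated regressor; Limited independence; Lower bound; Smoothing.

## 1. INTRODUCTION

The functional additive model of Müller and Yao (2008) relates a response $Y$ to a random curve $X$ through a sum of functions $f_j(\xi_j)$ of the principal component scores of $X$. If the scores are independent, then $f_k(\xi_k)=E(Y-\mu_Y\mid\xi_k)$. A scatterplot smoother applied to the estimated $k$th score therefore estimates $f_k$. The remaining components, of which there may be infinitely many, need not be fitted, and their eigenfunctions need not be estimable.

For a local linear smoother with bandwidth $h$, Müller and Yao (2008, Theorem 1 and display (41) of the supplement) obtained a pointwise error bound of the form

$$\theta/h+h^2+(nh)^{-1/2},\tag{1}$$

where $\theta$ measures the error in the estimated scores. Even for $\theta=n^{-1/2}$, the best value of (1) is $n^{-1/3}$, whereas known scores would give $n^{-2/5}$. Their argument uses independence of the scores only through the identity above, for which pairwise independence suffices. This raises two questions: whether the term $\theta/h$ is real, and whether the answer depends on how much independence is assumed.

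Later work has mostly fitted the components jointly. Zhu, Yao, and Zhang (2014) used penalized least squares. Han, Müller, and Park (2018) and Jeon and Van Bever (2022) obtained univariate rates for smooth backfitting on a fixed number of estimated scores. Those results allow dependence, but every score in the model must be estimated accurately. Minimax theory is available for additive models with observed covariates (Horowitz, Klemelä, and Mammen 2006; Ferrere, Gamboa, and Loubes 2026) and for functional models that are additive in time (Wang and Ruppert 2015). Neither setting involves estimated scores.

The closest analysis of the mechanism behind (1) is that of Mammen, Rothe, and Schienle (2012). Their expansion for smoothing on a generated regressor contains a term with the derivative of the kernel, which is present when the regressor is not a sufficient index. They give upper bounds, under a Lipschitz condition on how the regression changes with the index. We make no such assumption.

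We obtain matching upper and lower bounds, without logarithmic factors, for each order $r\ge2$ of independence and each smoothness $s>0$. They concern one fixed component and fully observed curves, under the moment, density, and gap conditions in the Appendix. For marginal smoothing, the first term of (1) becomes $\theta+(\theta/h)^{r-1}$. For an optimal estimator it becomes $\theta+(\theta/h)^{2r-3}$. The powers agree at $r=2$, where (1) is minimax optimal. For $r\ge3$ they differ, and marginal smoothing is suboptimal for sufficiently rough components. To our knowledge, this dependence of the minimax rate on the order of independence is new.

Section 2 defines the models and Section 3 the estimators. The results are in Section 4, followed by remarks in Section 5. Assumptions are collected in the Appendix, and all proofs are in the Supplement.

## 2. ADDITIVE MODELING UNDER LIMITED INDEPENDENCE

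Let $X$ be a random element of $L^2(\mathcal S)$, for a compact interval $\mathcal S$, with mean $\mu_X$ and covariance operator $G$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, $\phi_j$ for an orthonormal basis of eigenfunctions, and $\xi_j=\langle X-\mu_X,\phi_j\rangle$ for the scores. The data are $n$ independent copies of $(X,Y)$, with $Y$ real and $EY=\mu_Y$. The functional additive model is

$$E(Y\mid X)=\mu_Y+\sum_{j\ge1}f_j(\xi_j),\qquad Ef_j(\xi_j)=0,\tag{2}$$

with convergence in mean square. We fix $k$ and estimate $f_k$ on $I=[-1,1]$. Norms of functions on $I$ are $L^2(I)$ norms.

Conditions (A1)–(A3) bound moments, require the first $k$ eigenvalue gaps to be at least $\gamma$, fix the sign of $\phi_k$, and give $\xi_k$ a regular density and $f_k$ Hölder smoothness $s$. Let $\mathcal A_r$ consist of the models (2) that satisfy these conditions and in which any $r$ distinct scores are independent. Since scores are always uncorrelated, $\mathcal A_1$ places no restriction on their dependence.

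For $r\ge2$, every model in $\mathcal A_r$ has the following property. If $J$ is a set of at most $r-2$ indices, $k\notin J$, and $\xi_J=(\xi_j)_{j\in J}$, then

$$\xi_k\text{ is independent of }\xi_J,\qquad E(Y\mid\xi_k,\xi_J)=f_k(\xi_k)+E(Y\mid\xi_J).\tag{3}$$

Indeed, each term of (2) with index outside $J\cup\{k\}$ is independent of $(\xi_k,\xi_J)$. For $r=2$, (3) says only that $f_k(\xi_k)=E(Y-\mu_Y\mid\xi_k)$.

Our upper bounds use (3) but not (2), so they also cover a second class. Let $\mathcal N_r$ consist of the distributions with Gaussian $X$ that satisfy (A1)–(A3) and (3), where $f_k$ is now defined as the centered marginal regression. In $\mathcal N_r$ the scores are mutually independent, but $\xi_k$ may enter interactions of order $r$ or higher.

## 3. FITTING OF A COMPONENT FUNCTION

Put $U=(1,X)\in\mathbb R\oplus L^2(\mathcal S)$. Then $\xi_k=\langle\beta^*,U\rangle$, where $\beta^*=(-\langle\mu_X,\phi_k\rangle,\phi_k)$. The usual estimated scores are $\langle\hat\beta,U_i\rangle$, where $\hat\beta=(-\langle\bar X,\hat\phi_k\rangle,\hat\phi_k)$ and $\hat\phi_k$ is the $k$th eigenfunction of the sample covariance operator $\widehat G$. Their accuracy is governed by

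$$\theta=\frac1{\gamma\sqrt n}.$$

Let $\ell=\lceil s\rceil-1$. For any $\beta$, fit a local polynomial of degree $\ell$, with kernel $K$ and bandwidth $h$, to the points $(\langle\beta,U_i\rangle,Y_i)$. Subtract $\bar Y$, truncate to $[-L,L]$ with $L$ from (A3), and call the result $\hat f_\beta$. Where the fit is not unique, set $\hat f_\beta=0$. The *marginal smoother* is $\hat f_k=\hat f_{\hat\beta}$. For $s=2$, apart from truncation, it is the estimator of Müller and Yao applied to complete curves.

To describe the correction, let $K_j(u)=u^jK(u)$ and $K_{j,h}(u)=h^{-1}K_j(u/h)$. For $R\in\{1,Y\}$, $0\le j\le2\ell$, and $a\ge0$, define

$$\widehat T_a^{R,j}(\beta)(x)=\frac1n\sum_{i=1}^nR_i\,K_{j,h}^{(a)}(\langle\beta,U_i\rangle-x)\,U_i^{\otimes a},\qquad x\in I.\tag{4}$$

The norm of such a function is the $L^2(I)$ norm of its Hilbert–Schmidt norm. The local polynomial fit is computed from the sums with $a=0$, and (4) gives their $a$th derivatives in $\beta$.

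Under (3), the derivatives of orders $1,\dots,r-2$ are small at $\beta^*$. We look for a point near $\hat\beta$ at which they are also small. With $b_n=h^s+(nh)^{-1/2}+\theta$, let

$$\Phi(\beta)=\frac{\|\beta-\hat\beta\|}{\theta}+\frac1{b_n}\sum_{a=1}^{r-2}\theta^a\sum_{R,j}\|\widehat T_a^{R,j}(\beta)\|.\tag{5}$$

Choose $\tilde\beta$ with $\Phi(\tilde\beta)\le\inf\Phi+1$. Since $\Phi$ is continuous, a measurable choice can be made from a countable dense set. For $r=2$ take $\tilde\beta=\hat\beta$. The *corrected smoother* is $\tilde f_k=\hat f_{\tilde\beta}$. Neither estimator splits the sample or fits another component.

Vanishing derivatives in a nuisance parameter are known as higher-order orthogonality (Mackey, Syrgkanis, and Zadik 2018), and adjusting a preliminary estimate to remove a first-order term is familiar from targeted estimation (van der Laan and Rubin 2006). Here the derivatives are small at both ends of the segment from $\beta^*$ to $\tilde\beta$. Two-point Hermite interpolation then removes $2(r-2)$ orders of error, where a Taylor expansion removes $r-2$.

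## 4. THEORETICAL RESULTS

For an integer $q\ge1$ define

$$\rho_n(q)=n^{-s/(2s+1)}+\theta+\theta^{sq/(s+q)},\qquad h_n(q)=\max\{n^{-1/(2s+1)},\theta^{q/(s+q)}\}.$$

Throughout, $k$, $r$, $s$, and $L$ are fixed, $L$ is sufficiently large in terms of $k,r,s$, and $\gamma=\gamma_n$ satisfies (A4).

**Theorem 1.** Let $r\ge2$, and let $\mathcal P$ be $\mathcal A_r$ or $\mathcal N_r$. There is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{P\in\mathcal P}P\{\|\check f-f_k\|\ge c\,\rho_n(2r-3)\}\ge\frac13,$$

where the infimum is over all estimators. For $\mathcal P=\mathcal A_1$, the same holds with $\rho_n(2r-3)$ replaced by $1$.

**Theorem 2.** Let $r\ge2$, and assume (B1) and (B2) for the kernel and bandwidth. Uniformly over all distributions satisfying (A1)–(A3) and (3),

$$\|\hat f_k-f_k\|=O_p\{b_n+(\theta/h)^{r-1}\},\qquad\|\tilde f_k-f_k\|=O_p\{b_n+(\theta/h)^{2r-3}\}.$$

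In particular, $\hat f_k$ with $h=h_n(r-1)$ attains $\rho_n(r-1)$, and $\tilde f_k$ with $h=h_n(2r-3)$ attains $\rho_n(2r-3)$.

Thus $\rho_n(2r-3)$ is the minimax rate over both $\mathcal A_r$ and $\mathcal N_r$. The smaller power obtained for marginal smoothing cannot be improved.

**Theorem 3.** Let $r\ge2$ and suppose that $n^{-s/(2s+1)}+\theta=o\{\rho_n(r-1)\}$. For every kernel and bandwidth sequence satisfying (B1) and (B2), there are $c>0$ and $P_n\in\mathcal A_r$ such that

$$\liminf_{n\to\infty}P_n\{\|\hat f_k-f_k\|\ge c\,\rho_n(r-1)\}\ge\frac12.$$

Under $P_n$ the predictor has rank $k+r$, each score is normal, and the nonzero eigenvalues are at least $\gamma$ apart.

For $s=2$ the minimax rate is $\theta^{2/3}$ if $r=2$, which is the order of the minimum of (1). If $r\ge3$ it is $n^{-2/5}+\theta$. The marginal smoother is optimal in both cases. The proof of Theorem 1 also gives the lower bound $\theta^{2/3}$ for the error at the single point $0$ when $r=s=2$, so the comparison with (1) does not depend on the change of loss.

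For fixed $\gamma$ and general $s$, the known-score rate $n^{-s/(2s+1)}$ is never attainable when $r=2$. When $r\ge3$, it is attainable exactly when

$$s\ge\frac12+\frac1{4(r-2)},$$

whereas marginal smoothing attains it exactly when $s\ge\frac12+\frac1{2(r-2)}$. For $s\le1/2$, no finite order of independence suffices. Table 1 gives examples.

*Table 1. Exponent $a$ of the minimax rate $n^{-a}$ for fixed $\gamma$. The exponent for marginal smoothing is in parentheses where it differs.*

| $s$ | $r=2$ | $r=3$ | $r=4$ | Known scores |
|---|---|---|---|---|
| 2 | 1/3 | 2/5 | 2/5 | 2/5 |
| 3/4 | 3/14 | 3/10 (3/11) | 3/10 | 3/10 |
| 1/2 | 1/6 | 3/14 (1/5) | 5/22 (3/14) | 1/4 |

The lower bound has two steps. We first rotate $\phi_k$, by an undetectable angle, toward $2r-3$ other eigenfunctions. A product of $2r-3$ factors, each taken from one of the two bases, contains at least $r-1$ factors from the same basis. This lets us write an oscillating function of $\xi_k$, of amplitude $(\theta/h)^{2r-3}$, as a difference of two interactions of order at least $r$, one for each basis, up to a negligible error. We then show that a small bounded interaction of order at least $r$ cannot be reliably distinguished from one more additive component with $r$-wise independent scores.

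## 5. CONCLUDING REMARKS

Pairwise independence identifies a component as a marginal regression. Higher-order independence makes that regression insensitive to errors in the eigenfunction. For twice differentiable components, three-wise independence already gives the full benefit, since the terms $n^{-2/5}$ and $\theta$ in Theorem 1 come from additive models with mutually independent Gaussian scores.

The models in $\mathcal A_r$ that produce the third term have normal marginal scores, a binary response, and at most two nonzero components. The second component is a fixed centered cosine of a standardized score. That score lies in a cluster of order $n$ small eigenvalues, so its eigenfunction cannot be estimated. The remark after the proof of Lemma 4 shows that the nonzero eigenvalues can be made distinct and that this score can be given index $k+2r-2$. There is no conflict with the backfitting results cited in Section 1, which require all active scores to be estimable. Theorem 3 shows that marginal smoothing pays its price even when they are.

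The lower bounds carry over to functional responses, by multiplying $Y$ by a fixed function, and to noisy discrete measurements, which can be simulated from complete curves. The upper bounds are proved only for complete curves and use knowledge of $s$, $r$, and $\gamma$. We have not addressed adaptation, efficient minimization of (5), or estimation of the whole sum (2).

## APPENDIX: ASSUMPTIONS

Fix a continuous function $\phi^\circ$ of unit norm in $L^2(\mathcal S)$. It serves only to determine signs, and we choose $\hat\phi_k$ with $\langle\hat\phi_k,\phi^\circ\rangle\ge0$. The Hölder norm of order $s$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\ell$ and the Hölder constant of order $s-\ell$ of the $\ell$th derivative.

(A1) $E\exp\|X\|\le L$ and $EY^4\le L$.

(A2) $\min_{j\le k}(\lambda_j-\lambda_{j+1})\ge\gamma$ and $\langle\phi_k,\phi^\circ\rangle\ge1/2$.

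(A3) On $[-2,2]$, the score $\xi_k$ has an $L$-Lipschitz density $p_k$ with $1/L\le p_k\le L$, and the Hölder norm of order $s$ of $f_k$ is at most $L$.

(A4) $n^{-1/2+\epsilon}\le\gamma\le1$ for a fixed $\epsilon>0$. Hence $n^{-1/2}\le\theta\le n^{-\epsilon}$.

(B1) $K$ is an infinitely differentiable probability density supported in $[-1,1]$.

(B2) The bandwidth is nonrandom, $h\to0$, and $\theta\le h^{1+\epsilon'}$ for a fixed $\epsilon'>0$.

The bandwidths $h_n(q)$ satisfy (B2) with $\epsilon'=s/q$.

## REFERENCES

Bosq, D. (2000), *Linear Processes in Function Spaces*, Springer.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," *Proceedings of FOCS*.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026), "Minimax Additive Regression Under Unknown Dependent Designs," arXiv:2609.39212.

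Hajdu, L., and Tijdeman, R. (2001), "Algebraic Aspects of Discrete Tomography," *Journal für die reine und angewandte Mathematik*, 534.

Han, K., Müller, H.-G., and Park, B. U. (2018), "Smooth Backfitting for Additive Modeling With Small Errors-in-Variables, With an Application to Additive Functional Regression for Multiple Predictor Functions," *Bernoulli*, 24.

Horowitz, J., Klemelä, J., and Mammen, E. (2006), "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12.

Jeon, J. M., and Van Bever, G. (2022), "Additive Regression With General Imperfect Variables," arXiv:2212.05745.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018), "Orthogonal Machine Learning: Power and Limitations," *Proceedings of ICML*.

Mammen, E., Rothe, C., and Schienle, M. (2012), "Nonparametric Regression With Nonparametrically Generated Covariates," *The Annals of Statistics*, 40.

Müller, H.-G., and Yao, F. (2008), "Functional Additive Models," *Journal of the American Statistical Association*, 103.

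Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

van der Laan, M. J., and Rubin, D. (2006), "Targeted Maximum Likelihood Learning," *The International Journal of Biostatistics*, 2.

Wang, X., and Ruppert, D. (2015), "Optimal Prediction in an Additive Functional Model," *Statistica Sinica*, 25.

Zhu, H., Yao, F., and Zhang, H. H. (2014), "Structured Functional Additive Regression in Reproducing Kernel Hilbert Spaces," *Journal of the Royal Statistical Society*, Ser. B, 76.

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

Constants $c,C$ depend only on fixed parameters, and stochastic orders are uniform over the distributions considered. We omit the superscripts $R,j$ in (4) when a statement holds for all of them. Put $T_a=E\widehat T_a(\beta^*)$. The first two lemmas assume the conditions of Theorem 2.

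**Lemma 1.** For each fixed $a\ge0$ and $A>0$:

(a) $\|\hat\beta-\beta^*\|=O_p(\theta)$.

(b) $\|\widehat T_a(\beta^*)-T_a\|=O_p\{h^{-a}(nh)^{-1/2}\}$.

(c) If $1\le a\le r-2$, then $\|T_a\|\le Ch^{(s\wedge1)-a}$.

(d) $\sup_{\|\beta-\beta^*\|\le A\theta}\|\widehat T_a(\beta)\|=O_p(h^{-a})$.

Let $S=(T_0^{1,i+j})_{0\le i,j\le\ell}$ and $V=(T_0^{Y,j})_{0\le j\le\ell}$, and let $\widehat S,\widehat V$ be their sample versions at $\beta$. Let $f^\circ$ be the first coordinate of $S^{-1}V$, minus $\mu_Y$, truncated to $[-L,L]$.

**Lemma 2.** We have $\|f^\circ-f_k\|\le Ch^s$ and, for every $\beta$,

$$\|\hat f_\beta-f^\circ\|\le C\Big\{|\bar Y-\mu_Y|+\sum_{R,j}\|\widehat T^{R,j}_0(\beta)-T^{R,j}_0\|\Big\}.$$

For the lower bounds, a *frame* is an orthonormal basis $\mathbf e=(e_0,\dots,e_m)$ of $\mathbb R^{m+1}$, with associated law $\nu_{\mathbf e}=N(0,\mathrm{Id}+\gamma e_0e_0^T)$. A function is *$r$-degenerate* for $\mathbf e$ if its conditional expectation under $\nu_{\mathbf e}$, given any $r-1$ or fewer of the coordinates $\langle e_j,x\rangle$, is zero. For $r=1$ this means that it has mean zero.

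Now let $\mathbf e$ be the standard frame. For small $\tau>0$, let $\kappa=(1-\sqrt{1-m\tau^2})/m\le\tau^2$ and put

$$y=\tau e_0-\kappa\sum_{j=1}^me_j,\qquad e_j'=e_j+y\quad(1\le j\le m),\qquad e_0'=\sqrt{1-m\tau^2}\,e_0-\tau\sum_{j=1}^me_j.$$

Since $|y|^2=2\kappa$, direct calculation shows that $\mathbf e'$ is a frame. Primes below refer to this frame. Writing $\nu=\nu_{\mathbf e}$ and $\nu'=\nu_{\mathbf e'}$, the Gaussian formula for Kullback–Leibler divergence gives

$$\mathrm{KL}(\nu,\nu')=\frac{m\gamma^2\tau^2}{2(1+\gamma)}.\tag{6}$$

**Lemma 3.** Let $r\ge2$, $m=2r-3$, and fix an integer $M\ge1$. For all sufficiently small $\tau$ and all $\gamma\in(0,1]$, there are real functions $f$ on $\mathbb R$ and $g,g'$ on $\mathbb R^{m+1}$ with the following properties.

(a) $f$ has mean zero under $N(0,1+\gamma)$ and Hölder norm of order $s$ at most $C$ on $\mathbb R$. Both $\|f\|$ and $|f(0)|$ are at least $\frac12\tau^{sm/(s+m)}$.

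(b) $|g|,|g'|\le C$, and $g$ and $g'$ are $r$-degenerate for $\mathbf e$ and $\mathbf e'$, respectively.

(c) $\|f(x_0)+g-g'\|_{L^2(\nu)}\le C\tau^M$.

Identify $\mathbb R^{m+1}$ isometrically with a subspace of $L^2(\mathcal S)$, so that the first standard basis vector is $\phi^\circ$. Let $d=1000n$. For any frame $\mathbf e$, let $Q(\mathbf e,f,g)$ be the law of

$$X=X^-+x+d^{-1/2}Z,\qquad Y\in\{-1,1\},\qquad E(Y\mid X)=f(\langle e_0,x\rangle)+g(x).$$

The three summands are independent and lie in mutually orthogonal spaces of continuous functions that do not depend on $(\mathbf e,f,g)$. Here $X^-$ is centered Gaussian with the $k-1$ nonzero eigenvalues $3,\dots,k+1$, $x\sim\nu_{\mathbf e}$, and $Z$ is standard normal in $d$ dimensions. Thus $\xi_k=\langle e_0,x\rangle$.

**Lemma 4.** Let $r,m\ge1$ and $\langle e_0,\phi^\circ\rangle\ge1/2$. Suppose that $f$ has mean zero under $N(0,1+\gamma)$ and Hölder norm at most $1$, that $g$ is $r$-degenerate for $\mathbf e$, and that $|f|,|g|\le1/100$. Put $Q=Q(\mathbf e,f,g)$. If $r\ge2$, then $Q\in\mathcal N_r$ with $f_k=f$. For every $r\ge1$ there are models $P_u\in\mathcal A_r$ with $f_k=f$, indexed by unit vectors $u\in\mathbb R^d$, such that

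$$\mathrm{TV}\Big(\int P_u^{\otimes n}\,du,\ Q^{\otimes n}\Big)\le\frac1{40},$$

where $du$ is the uniform probability measure and TV is total variation distance.

## 2. PROOFS

*Proof of Lemma 1.* (a) By (A1), $\|\widehat G-G\|$ and $\|\bar X-\mu_X\|$ are $O_p(n^{-1/2})$. Lemma 4.3 of Bosq (2000) and (A2) give $\min_\pm\|\hat\phi_k\pm\phi_k\|\le2\sqrt2\|\widehat G-G\|/\gamma$. When this bound is below $1/2$, our sign convention selects the minimizing sign.

(b) The expected squared norm is at most $n^{-1}E(R^2\|U\|^{2a})\int(K_{j,h}^{(a)})^2\le Cn^{-1}h^{-2a-1}$.

(c) With $\Lambda_a(u)=E(RU^{\otimes a}\mid\xi_k=u)$,

$$T_a(x)=\int K_{j,h}^{(a)}(u-x)\Lambda_a(u)p_k(u)\,du.\tag{7}$$

Write $U=U^\circ+\xi_k(0,\phi_k)$. In the eigenbasis, each coordinate of $(U^\circ)^{\otimes b}$ depends on at most $b$ scores, none of which is $\xi_k$. For $b\le r-2$, (3) therefore gives

$$E\{Y(U^\circ)^{\otimes b}\mid\xi_k\}=E\{Y(U^\circ)^{\otimes b}\}+f_k(\xi_k)E(U^\circ)^{\otimes b},$$

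and shows that $E\{(U^\circ)^{\otimes b}\mid\xi_k\}$ is constant. Expanding $U^{\otimes a}$, we find that $\Lambda_a$ is a polynomial plus $f_k$ times a polynomial, with tensor coefficients of bounded norm. Hence $\Lambda_ap_k$ is Hölder of order $s\wedge1$ on $[-2,2]$, with bounded constant. Since $\int K_{j,h}^{(a)}=0$ and $\int|K_{j,h}^{(a)}|\le Ch^{-a}$, (c) follows from (7).

(d) For every $a$, Jensen's inequality gives $\int_{-2}^2\|\Lambda_ap_k\|^2\le LE(R^2\|U\|^{2a})\le C$. Young's inequality in (7) yields $\|T_a\|\le Ch^{-a}$. As $nh\to\infty$, (b) gives $\|\widehat T_a(\beta^*)\|=O_p(h^{-a})$. Bounding the kernel by its supremum also gives $\sup_\beta\|\widehat T_a(\beta)\|=O_p(h^{-a-1})$.

Choose an integer $b_0\ge1/\epsilon'$. By Taylor's formula, the supremum in (d) is at most

$$\sum_{b<b_0}(A\theta)^b\|\widehat T_{a+b}(\beta^*)\|+(A\theta)^{b_0}\sup_\beta\|\widehat T_{a+b_0}(\beta)\|=O_p\big[h^{-a}\{1+(\theta/h)^{b_0}h^{-1}\}\big].$$

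By (B2), $(\theta/h)^{b_0}\le h$. □

*Proof of Lemma 2.* By (A3), $S(x)$ and $V(x)$ are bounded on $I$, and the smallest eigenvalue of $S(x)$ is at least some $c>0$. The population fit reproduces polynomials of degree $\ell$, so Taylor expansion of $f_k$ gives $|f^\circ-f_k|\le Ch^s$.

At a point where $\|\widehat S-S\|\le c/2$,

$$|\hat f_\beta-f^\circ|\le C(|\bar Y-\mu_Y|+\|\widehat S-S\|+|\widehat V-V|).$$

At any other point the same inequality holds because the left side is at most $2L$. Taking $L^2(I)$ norms completes the proof. □

*Proof of Lemma 3.* In this proof, put $h=\tau^{m/(s+m)}$ and $\delta=\tau/h$. Then $\delta^m=h^s$, and both $h$ and $\delta$ are positive powers of $\tau$. A quantity is called *negligible* if it is $O(\tau^b)$ for every $b$.

*Step 1: A transform.* For a finite trigonometric sum $\Psi(x)=\sum_vc_ve^{i\langle v,x\rangle}$, extended analytically to complex arguments, define

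$$W\Psi(x)=e^{ix_0/h}E\,\Psi(x-ie_0/h+iN)=\sum_vc_v\exp\{i\langle v+e_0/h,x\rangle+v_0/h+|v|^2/2\},\tag{8}$$

where $N$ is standard normal in $\mathbb R^{m+1}$. With $w=v+e_0/h$, the exponential in (8) equals $e^{-1/(2h^2)}e^{i\langle w,x\rangle+|w|^2/2}$. Integrating the coordinate along a unit vector $u$ against $N(0,1)$ replaces $w$ in this expression by its projection on $u^\perp$. The vectors $w$ and $w+u$ have the same projection. Consequently,

$$W\{(e^{i\langle u,\cdot\rangle}-1)\Psi\}\ \text{ integrates to zero along }u.\tag{9}$$

Such binomial factors play the same role for switching components in discrete tomography (Hajdu and Tijdeman 2001).

*Step 2: Splitting a product between the frames.* Put $a_j=e^{i\langle e_j,x\rangle}-1$, $a_j'=e^{i\langle e_j',x\rangle}-1$, and $D=e^{i\langle y,x\rangle}-1$. Since $a_j'-a_j=e^{ix_j}D$ for $1\le j\le m$,

$$D^m=\prod_{j=1}^me^{-ix_j}(a_j'-a_j)=\Psi'-\Psi.$$

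Here $\Psi'$ collects the terms of the expanded product with at least $r-1$ primed factors. Because $m=2r-3$, each term of $\Psi$ has at least $r-1$ distinct unprimed factors.

The function $D$ depends slightly on $x_1,\dots,x_m$. To remove this dependence to order $M$, let

$$B=e^{i\tau x_0}-1,\qquad\Delta=B-D=e^{i\tau x_0}\big(1-e^{-i\kappa(x_1+\cdots+x_m)}\big),\qquad H=\Big(\delta^{1-M}\sum_{a=0}^{M-1}B^{M-1-a}\Delta^a\Big)^m.$$

Then

$$H\Psi'-H\Psi=HD^m=\delta^{(1-M)m}(B^M-\Delta^M)^m.\tag{10}$$

At the argument $x-ie_0/h+iN$, we have $B=\exp(\delta+i\tau x_0-\tau N_0)-1$. Use $|e^z-1|\le|z|e^{|\operatorname{Re}z|}$, $\tau=\delta h$, and $\kappa\le\tau^2$. With $\Omega=(1+h|x|)e^{C|N|}$, this gives at that argument

$$|B|\le C\delta\Omega,\qquad|\Delta|\le C\tau\delta\Omega,\qquad|H|\le C\Omega^{Mm},\qquad|\Psi|+|\Psi'|\le Ce^{C|N|}.$$

Define $g_1=\operatorname{Re}W(H\Psi)$, $g_1'=\operatorname{Re}W(H\Psi')$, and $f_1=\operatorname{Re}W(\delta^{(1-M)m}B^{Mm})$. Taking expectations over $N$ and using (10),

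$$|f_1|+|g_1|+|g_1'|\le C(1+h|x|)^{Mm},\qquad|f_1+g_1-g_1'|\le C\tau^M(1+h|x|)^{Mm}.\tag{11}$$

The function $f_1$ depends only on $x_0$. Explicitly,

$$f_1(x_0)=h^s\operatorname{Re}\{e^{ix_0/h}\Gamma(hx_0)\},\qquad\Gamma(t)=E\Big[\Big\{\frac{e^{\delta(1+it-hN_0)}-1}{\delta}\Big\}^{Mm}\Big].\tag{12}$$

*Step 3: Degeneracy.* Let $J\subset\{0,\dots,m\}$ with $|J|\le r-1$. If $0\in J$, each term of $H\Psi$ contains a factor $a_j$ with $j\notin J$. By (9), $E_\nu(g_1\mid x_J)=0$. In the same way, the conditional expectation of $g_1'$ under $\nu'$, given the primed coordinates indexed by $J$, vanishes.

Suppose $0\notin J$. The trigonometric sums defining $f_1,g_1,g_1'$ have a bounded number of terms, with $|c_v|\le C\delta^{-Mm}$, $|v|\le C$, and $|v_0|\le C\tau$. Each corresponding term of (8) thus has modulus at most $C\delta^{-Mm}$. For small $\tau$, its frequency along either $e_0$ or $e_0'$ is at least $1/(2h)$. Integrating that coordinate against $N(0,1+\gamma)$ multiplies the modulus by at most $e^{-1/(8h^2)}$. Both conditional expectations are therefore uniformly negligible, and so is $E_\nu f_1$.

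*Step 4: Truncation.* Let $\Pi$ be the projection that removes all terms of order at most $r-1$ from the Hoeffding decomposition under the product measure $\nu$. It has the form

$$\Pi=\mathrm{Id}-\sum_{|J|\le r-1}c_JE_\nu(\cdot\mid x_J),$$

with coefficients depending only on $r$. It is bounded on $L^\infty$ and on $L^4(\nu)$, and its range consists of $r$-degenerate functions.

Set $g=\Pi(g_1\mathbf 1_{\{|x|\le1/h\}})$, and define $g'$ in the same way using $g_1'$ and $\mathbf e'$. Then (b) follows from (11). By (11), Gaussian tails, and Step 3, $g-g_1$ is negligible in $L^4(\nu)$ and $g'-g_1'$ is negligible in $L^4(\nu')$. For small $\tau$, $d\nu/d\nu'$ is bounded in $L^2(\nu')$. The Cauchy–Schwarz inequality then shows that $g'-g_1'$ is also negligible in $L^2(\nu)$.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Define $f(t)$ as $f_1(t)\chi(ht)$ minus its mean under $N(0,1+\gamma)$. This mean is negligible, and so is $f-f_1$ in $L^2(\nu)$. Now (11) gives (c).

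Each derivative of $\Gamma$ is bounded on $[-2,2]$, uniformly in small $\tau$. Thus (12) gives $|f^{(a)}|\le Ch^{s-a}$ for $a\le\ell+1$, which bounds the Hölder norm. By dominated convergence, $\Gamma(ht)\to1$ uniformly for $t\in I$. Hence $f(t)=h^s\{\cos(t/h)+o(1)\}$ uniformly on $I$, and (a) follows. □

*Proof of Lemma 4.* Under $Q$, the predictor is centered Gaussian with trace bounded in terms of $k$ and $m$, so (A1)–(A3) hold for large $L$. For $r\ge2$, degeneracy of $g$ gives $E(Y\mid\xi_k,\xi_J)=f(\xi_k)$ and $E(Y\mid\xi_J)=0$ for the sets $J$ in (3). Thus $Q\in\mathcal N_r$.

The rest uses a random hidden direction, a standard device in lower bounds; see, for example, Diakonikolas, Kane, and Stewart (2017). Let $\psi(t)=\cos t-e^{-1/2}$. This function is even and bounded by $2$. Under $N(0,1)$ it has mean zero and variance $\sigma^2=(1-e^{-1})^2/2>1/6$. Put $\eta=\langle u,Z\rangle$. Under $P_u$, let $X$ have density

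$$1+8\sigma^{-2}\psi(\eta)g(x)\tag{13}$$

with respect to its law under $Q$, and let $Y\in\{-1,1\}$ have conditional mean $f(\xi_k)+\psi(\eta)/8$. The density (13) lies in $(0,2)$, so (A1) is retained for large $L$.

Complete $u$ to an orthonormal basis of $\mathbb R^d$, and consider any $r$ of the resulting coordinates of $X$. If $\eta$ is not among them, integrating over $\eta$ removes the second term of (13). If it is, at most $r-1$ coordinates of $x$ are among them, and degeneracy removes that term. Any $r$ coordinates are therefore independent, with the same normal marginals as under $Q$. They are uncorrelated even when $r=1$, because $\psi$ is even and centered. The covariance operator is thus unchanged, these coordinates are scores, and $P_u\in\mathcal A_r$ with $f_k=f$.

The likelihood ratio is $dP_u/dQ=\varrho_{x,Y}(\langle u,Z\rangle)$, where

$$\varrho_{x,Y}(t)=\frac{\{1+8\sigma^{-2}\psi(t)g(x)\}\{1+Yf(\xi_k)+Y\psi(t)/8\}}{1+Yf(\xi_k)+Yg(x)}.$$

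For each $(x,Y)$ this is an even function with values in $[0,3]$ and standard normal mean $1$. Its variance is therefore at most $2$, and its Hermite expansion has only even terms. Under $Q$, $Z$ is independent of $(x,Y)$. Normalized Hermite polynomials of degree $a$ in $\langle u,Z\rangle$ and $\langle w,Z\rangle$ have inner product $\langle u,w\rangle^a$, and those of different degrees are orthogonal. Hence

$$E_Q\Big(\frac{dP_u}{dQ}\frac{dP_w}{dQ}\Big)\le1+2\langle u,w\rangle^2.$$

For independent uniform $u,w$, the even moments of $\langle u,w\rangle$ are at most those of $N(0,1/d)$. It follows that

$$\chi^2\Big(\int P_u^{\otimes n}du,\ Q^{\otimes n}\Big)\le Ee^{2n\langle u,w\rangle^2}-1\le(1-4n/d)^{-1/2}-1<\frac1{400}.$$

Total variation is at most half the square root of this quantity. □

*Remark.* Ties among the nonzero eigenvalues are not needed. Multiply the tied scores by distinct factors slightly below $1$, leaving $Y$ unchanged. This preserves additivity, $r$-wise independence, and $f_k$. For fixed $n$, the scores and responses have a density on a finite-dimensional space, so the change in total variation tends to zero as the factors tend to $1$. Giving $\eta$ the largest factor in its block makes it the standardized score of index $k+m+1$.

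*Proof of Theorem 1.* It suffices to obtain each of the three terms of $\rho_n(2r-3)$ separately. We use Le Cam's inequality (Tsybakov 2009, Chapter 2): if the target is constant on each of two mixtures of sampling distributions, and the two values are at distance $\Delta_0$, then every estimator has error at least $\Delta_0/2$ with probability at least $(1-\mathrm{TV})/2$ under one of the mixtures.

Take $m=2r-3$ and $\tau=\theta/(10\sqrt m)$. By (6), $n\,\mathrm{KL}(\nu,\nu')\le1/200$. Apply Lemma 3 with $M>1/(2\epsilon)$, so that $n\tau^{2M}\to0$. For a small constant $c_0>0$, Lemma 4 applies to

$$Q=Q(\mathbf e,c_0f,c_0g),\qquad Q'=Q(\mathbf e',0,c_0g').$$

The divergence between two laws on $\{-1,1\}$ with means in $[-1/50,1/50]$ is at most twice the squared difference of the means. The chain rule and Lemma 3(c) give

$$n\,\mathrm{KL}(Q,Q')\le1/200+Cn\tau^{2M}=1/200+o(1).$$

By Pinsker's inequality, $\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})\le1/20+o(1)$. The two targets, $c_0f$ and $0$, differ by at least $c\theta^{sm/(s+m)}$, both in $L^2(I)$ and at $0$. This gives the third term for $\mathcal N_r$. Replacing $Q^{\otimes n}$ and $Q'^{\otimes n}$ by the mixtures of Lemma 4 increases total variation by at most $1/20$, and gives the third term for $\mathcal A_r$.

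For the second term, keep the two Gaussian predictor laws, and under both let $Y=\langle e_1',x\rangle+\varepsilon$ with independent standard normal $\varepsilon$. Both models belong to $\mathcal A_r\cap\mathcal N_r$, and their divergence is (6). The target is $f_k(t)=\tau t$ under $\nu$ and zero under $\nu'$, so the separation is of order $\theta$.

For the first term, fix one Gaussian predictor law and let $Y=F(\xi_k)+\varepsilon$, where $F$ is supported in $I$ and has Hölder norm at most $1$. This is univariate regression with an observed covariate. For some $c>0$ and all large $n$, every estimator of $F$ has $L^2(I)$ error at least $cn^{-s/(2s+1)}$ with worst-case probability at least $1/2$ (Stone 1982; Tsybakov 2009, Section 2.6). Since $F=\mu_Y+f_k$ and $\bar Y-\mu_Y=O_p(n^{-1/2})$, the bound transfers to $f_k$.

Finally, let $r=m=1$. The laws $Q(\mathbf e,c_0\sin,0)$ and $Q(\mathbf e,0,c_0\sin x_0)$ coincide. Lemma 4 gives two mixtures from $\mathcal A_1$ within total variation $1/20$, with targets $c_0\sin$ and $0$. □

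*Proof of Theorem 2.* From now on $h$ is the bandwidth and $\delta=\theta/h$. For a vector $v$, let $F(t)=\widehat T_0(\beta^*+tv)\in L^2(I)$. Its $a$th derivative is the contraction of $\widehat T_a(\beta^*+tv)$ with $v^{\otimes a}$, so

$$\|F^{(a)}(t)\|\le\|v\|^a\|\widehat T_a(\beta^*+tv)\|.\tag{14}$$

By Lemma 1(b) and (c),

$$\theta^a\|\widehat T_a(\beta^*)\|=O_p\{(nh)^{-1/2}+\delta h^{s\wedge1}\},\qquad1\le a\le r-2.\tag{15}$$

Note that $\delta h^{s\wedge1}\le\theta+\delta h^s\le b_n$.

Take $v=\hat\beta-\beta^*$ and expand $F(1)$ about $0$, with remainder of order $r-1$. Lemma 1(a) and (d) bound the remainder by $O_p(\delta^{r-1})$. With (15) and Lemma 1(b), this bounds $\|\widehat T_0(\hat\beta)-T_0\|$. Lemma 2 then gives

$$\|\widehat T_0(\hat\beta)-T_0\|+\|\hat f_k-f^\circ\|=O_p\{(nh)^{-1/2}+\theta+\delta h^s+\delta^{r-1}\},\tag{16}$$

and the first assertion follows.

By (15) and Lemma 1(a), $\Phi(\beta^*)=O_p(1)$, and therefore $\Phi(\tilde\beta)=O_p(1)$. Now take $v=\tilde\beta-\beta^*$. Then $\|v\|=O_p(\theta)$. By (5), (14), and (15),

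$$\|F^{(a)}(0)\|+\|F^{(a)}(1)\|=O_p(b_n),\qquad1\le a\le r-2.$$

Let $w(t)=t^{r-2}(1-t)^{r-2}$, and integrate $\int_0^1wF^{(2r-3)}$ by parts $2r-4$ times. Derivatives of $w$ of order below $r-2$ vanish at both endpoints, so the boundary terms involve only $F^{(1)},\dots,F^{(r-2)}$. The remaining integral is $\pm(2r-4)!\{F(1)-F(0)\}$. Thus

$$\|F(1)-F(0)\|\le C\sum_{a=1}^{r-2}\{\|F^{(a)}(0)\|+\|F^{(a)}(1)\|\}+C\sup_{0\le t\le1}\|F^{(2r-3)}(t)\|=O_p(b_n+\delta^{2r-3}),$$

by (14) and Lemma 1(d). Lemmas 1(b) and 2 give the second assertion. Substituting $h=h_n(q)$ bounds $b_n+\delta^q$ by $C\rho_n(q)$. □

*Proof of Theorem 3.* Put $q=r-1$ and $h_*=\theta^{q/(s+q)}$. By hypothesis, $\rho_n(q)\sim h_*^s$, $\theta=o(h_*^s)$, and $(nh_*)^{-1/2}=o(h_*^s)$. Take $\mu_X=0$, $\phi_k=\phi^\circ$, and nonzero eigenvalues

$$\lambda_j=r+1+k-j\quad(j\le k),\qquad\lambda_{k+j}=r+1-j\gamma\quad(1\le j\le q),\qquad\lambda_{k+r}=1.$$

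By passing to subsequences, we may treat $h\ge h_*$ and $h<h_*$ separately.

*Case $h\ge h_*$.* Let $X$ be Gaussian and $Y=f_k(\xi_k)$, where $f_k(t)=(h/A)^s\sin(At/h)$ and $A\ge1$ is a constant. One integration by parts gives $|V(x)|\le CA^{-1}(h/A)^s$, with $C$ independent of $A$, and the same bound holds for $f^\circ$. Since $\|f_k\|\sim(h/A)^s$, we can fix $A$ so that $\|f^\circ-f_k\|\ge(h/A)^s/2$ for large $n$.

This model satisfies (3) for every order, and $\hat f_k$ does not depend on $r$. We may therefore apply (16) with an arbitrarily large fixed order. By (B2), $\|\hat f_k-f^\circ\|=o_p(h^s)$. The error is thus at least $ch^s\ge ch_*^s$ with probability tending to one.

*Case $h<h_*$.* Let the scores have density

$$1+\sin(\omega\xi_k/h)\prod_{j=1}^{r}\sin\xi_{k+j}$$

with respect to the product of their normal laws, where $\omega>0$ is a small constant. Let $Y=\sin\xi_{k+r}$. Integrating out any one of $\xi_k,\dots,\xi_{k+r}$ removes the product term. The model therefore belongs to $\mathcal A_r$, with $\mu_Y=0$, $f_k=0$, and $V=0$.

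In this case $\delta^q\ge h_*^s$, and $\delta^q(nh)^{1/2}$ is decreasing in $h$. Hence $(nh)^{-1/2}+\theta+\delta h^s=o(\delta^q)$. Let $v=\hat\beta-\beta^*$ and $v_j=\langle\hat\phi_k,\phi_{k+j}\rangle$. Taylor expansion with remainder of order $q+1$, together with (15) and Lemma 1, gives in $L^2(I)$

$$\widehat T_0^{Y,j}(\hat\beta)=\langle T_q^{Y,j},v^{\otimes q}\rangle/q!+o_p(\delta^q).$$

Evaluate $T_q^{Y,j}$ by (7). The constant term of the density contributes a polynomial to $\Lambda_q$, and hence $O_p(h\delta^q)$ to this expansion. The product term contributes only to those coordinates of $U^{\otimes q}$ that contain each of $\xi_{k+1},\dots,\xi_{k+q}$ exactly once. Put

$$c_n=E(\sin^2\xi_{k+r})\prod_{j=1}^qE(\xi_{k+j}\sin\xi_{k+j}).$$

This is bounded and bounded away from zero, since $E(\xi\sin\xi)=\lambda e^{-\lambda/2}$ for $\xi\sim N(0,\lambda)$. Replace $p_k(x+ht)$ by $p_k(x)+O(h)$ and integrate by parts $q$ times to obtain

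$$\widehat T_0^{Y,j}(\hat\beta)(x)=c_n(-\omega)^q\Big(\prod_{l=1}^q\frac{v_l}h\Big)p_k(x)\int K_j(t)\sin\Big(\frac{\omega x}h+\omega t+\frac{q\pi}2\Big)dt+o_p(\delta^q).$$

Also $S(x)=p_k(x)S_0+O(h)$, where $S_0=(\int K_{i+j})_{i,j}$. The first coordinate of $S_0^{-1}(\int K_j)_j$ is $1$. Up to $o_p(\delta^q)$ in $L^2(I)$, the first coordinate of $S^{-1}\widehat V$ is therefore

$$c_n(-\omega)^q\Big(\prod_{l=1}^q\frac{v_l}h\Big)\{\sin(\omega x/h+q\pi/2)+O(\omega)\}.\tag{17}$$

Fix $\omega$ so that the $O(\omega)$ term is at most $1/4$ in absolute value. For large $n$, the expression in braces then has modulus at least $1/4$ on a subset of $I$ of measure at least $1$.

By (16), $\|\widehat S-S\|=o_p(1)$. Moreover $\bar Y=o_p(\delta^q)$ and $\delta\to0$. By Markov's inequality, outside a subset of $I$ of measure $o_p(1)$, truncation is inactive and $\hat f_k$ equals (17) up to a uniform error $o_p(\delta^q)$. Consequently,

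$$\|\hat f_k\|\ge\delta^q\Big\{c\prod_{l=1}^q|v_l/\theta|-o_p(1)\Big\}.$$

Finally, the eigenvalue equation gives

$$(\hat\lambda_k-\lambda_{k+l})v_l=\langle(\widehat G-G)\hat\phi_k,\phi_{k+l}\rangle=\frac1n\sum_{i=1}^n\xi_{ik}\xi_{i,k+l}+o_p(n^{-1/2}),$$

and $\hat\lambda_k-\lambda_{k+l}=l\gamma\{1+o_p(1)\}$. The scores $\xi_k$ and $\xi_{k+l}$ are independent normal variables with variances in $[2,r+1]$. By the central limit theorem, each $|v_l|/\theta$ is bounded away from zero in probability. For a sufficiently small $c>0$ and all large $n$, it follows that $\|\hat f_k-f_k\|\ge c\delta^q\ge ch_*^s$ with probability at least $1/2$. □
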